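# Shifting Capacity in Flexible Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Andradóttir, Ayhan, and Down showed that if a network of flexible servers with positive capacity is its own unique bottleneck, then lowering any arrival rate raises the capacity. They also showed that lowering the arrival rate of customers who avoid some bottleneck has no effect. Their proof of the first statement passes spare capacity through the network one class at a time. We replace this construction with one weighted average of two server allocations, and we obtain the second statement from one chain of inequalities. The argument uses no induction, no properties of the skill graph, and no duality. It also proves their companion theorem on service rates and, when the capacity is positive, gives an explicit bound on the capacity gained by lowering a demand.

## 1 Introduction

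This paper is about how the capacity of a network of cross-trained servers responds to a change in one of its rates. With dedicated servers the answer is familiar: the capacity improves only if every bottleneck station is relieved. With flexible servers, time saved at one class can be spent at another, and a bottleneck may consist of several classes.

The study of limited flexibility goes back to Jordan and Graves [6]. For networks with heterogeneous servers, Andradóttir, Ayhan, and Down [1] characterized the capacity by a linear program (LP), and in [2] they used this LP to define bottleneck sets. The main result of [2], Theorem 1, says that capacity can be shifted from any demand to all the others when the entire network is the unique bottleneck, and that it cannot be shifted into a bottleneck from outside. Theorem 2 of [2] is the analogue for service rates.

The only earlier proof that we know is the one in Appendix A of [2]. It maintains a set of classes whose constraints are slack. At each step, it finds a server that works inside this set and is able to work outside it, moves part of that server's time, and adds one class to the set. This is repeated until every class has been reached.

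We show that no such servers need to be found. The bottleneck hypothesis already provides an allocation that does strictly better for *all* the unaffected classes at once, and it suffices to use that allocation for a small fraction of the time. The resulting proof takes a few lines and starts from the definition of the LP. It covers every system for which Theorem 1 of [2] is true. (The first part of that theorem fails for a single class that no server can serve; see Section 5.)

Averaging two feasible solutions is not a new idea. It is the textbook way to show that the value of an LP is convex in its right-hand side (Bertsimas and Tsitsiklis [4], Section 5.2), and convexity plays a related role in the theory of max-min fairness (Radunović and Le Boudec [7]). Our contribution is to observe that this one step replaces the whole construction in [2].

Section 2 explains the argument informally. Sections 3 and 4 set up the model and the LP, Section 5 states the results, and Section 6 concludes. The proofs are in Appendix A, and Appendix B relates them to work on resource pooling.

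## 2 Overview of Results

Suppose that the demand of one customer type falls, and consider two plans for the servers. The first is the old optimal plan, which now gives that type more service than it needs. The second ignores that type altogether. If the entire network is the unique bottleneck, then the second plan can be chosen to give every other type more service than it needs.

Now follow the first plan most of the time and the second plan for the rest. The type whose demand fell keeps part of its surplus, and every other type acquires a surplus. Hence the capacity has gone up.

For example, take two parallel classes with arrival rates $1/2$ and $1$, and two servers of unit speed. Server 1 is trained for both classes and server 2 for class 2 only. The demands can be scaled by at most $4/3$, which is achieved when server 1 spends $2/3$ of its time at class 1. Now halve the first arrival rate. The second plan puts both servers at class 2. Using the two plans in the proportions $3/5$ and $2/5$ serves the classes at rates $2/5$ and $8/5$, so the new demands can be scaled by $8/5$.

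## 3 Queueing Model

We use the model of [2]. There are $N$ customer types with arrival rates $\lambda_i>0$, and a set $\mathcal K=\{1,\dots,K\}$ of classes. The classes are partitioned into nonempty sets $\mathcal K_1,\dots,\mathcal K_N$, where customers of type $i$ visit only classes in $\mathcal K_i$. Write $i(k)$ for the type of class $k$.

Routing is Markovian, and all customers eventually leave. Let $a_k<\infty$ be the expected number of visits to class $k$ by a customer of type $i(k)$. The demand at class $k$ is
$$d_k=a_k\lambda_{i(k)}\ge 0 .$$
Every customer visits some class, so the $d_k$ are not all zero.

There are $M$ servers. Server $j$ has potential rate $\mu_{j,k}\ge0$ at class $k$, and $f_{j,k}\in\{0,1\}$ indicates whether it is trained for that class. We say that server $j$ *can serve* class $k$ if $\mu_{j,k}f_{j,k}>0$.

## 4 Capacity and Bottlenecks

An *allocation* is an array $\delta=\{\delta_{j,k}\}$ of time fractions satisfying
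$$\delta_{j,k}\ge0\ \text{ for all } j,k,\qquad \sum_{k=1}^K\delta_{j,k}\le1\ \text{ for all } j. \tag{1}$$
It serves class $k$ at rate
$$s_k(\delta)=\sum_{j=1}^M\delta_{j,k}\,\mu_{j,k}f_{j,k}.$$
For $\Gamma\subseteq\mathcal K$, let $\gamma^*(\Gamma)$ be the largest $\gamma$ for which some allocation satisfies
$$s_k(\delta)\ge\gamma d_k,\qquad k\in\Gamma. \tag{2}$$
This is the allocation LP of [2]. If $d_k>0$ for some $k\in\Gamma$, the maximum is finite, nonnegative, and attained, because the allocations form a compact set. Otherwise, and in particular if $\Gamma=\emptyset$, we have $\gamma^*(\Gamma)=\infty$.

We call $\gamma^*=\gamma^*(\mathcal K)<\infty$ the *capacity*, and we call an allocation that attains it *optimal*. The connection between $\gamma^*$ and the stability of the network is established in [1, 2] and is not needed here. Since dropping constraints cannot lower a maximum,
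$$\Gamma\subseteq\Gamma'\quad\Longrightarrow\quad\gamma^*(\Gamma)\ge\gamma^*(\Gamma'). \tag{3}$$

A set $\Gamma$ is a *bottleneck set* if $\gamma^*(\Gamma)=\gamma^*$. The entire network is the *unique bottleneck* if
$$\gamma^*(\Gamma)>\gamma^*\quad\text{for all }\Gamma\subsetneq\mathcal K. \tag{4}$$
This is condition (5) of [2].

## 5 Shifting Capacity

We begin with the main theorem of [2]. Its first part says that, under (4), relief for any one customer type benefits the whole network. Its second part says that relief outside a bottleneck is wasted.

**Theorem 1** *(i) If (4) holds and $\gamma^*>0$, then decreasing any arrival rate $\lambda_i$ strictly increases $\gamma^*$.*

*(ii) If $\Gamma$ is a bottleneck set and $\mathcal K_i\cap\Gamma=\emptyset$, then decreasing $\lambda_i$ by any amount leaves $\gamma^*$ unchanged.*

The condition $\gamma^*>0$ is left implicit in [2], and it costs no generality. If $\gamma^*=0$, then some class $k$ with $d_k>0$ has no server that can serve it, since otherwise the allocation $\delta_{j,k}\equiv1/K$ would give a positive capacity. Thus $\gamma^*(\{k\})=0$, and (4) forces $K=1$. The only system excluded is therefore a single class that no server can serve. Its capacity is zero for every positive arrival rate, so the conclusion of (i) is false there.

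The next result is Theorem 2 of [2], in which a service rate changes instead of an arrival rate.

**Theorem 2** *(i) If (4) holds and $\delta^*_{j,k}>0$ for some optimal allocation $\delta^*$, then increasing $\mu_{j,k}f_{j,k}$ strictly increases $\gamma^*$.*

*(ii) If $\Gamma$ is a bottleneck set and $k\notin\Gamma$, then increasing $\mu_{j,k}f_{j,k}$ by any amount, for any server $j$, leaves $\gamma^*$ unchanged.*

Choosing the best weights for the two plans of Section 2 shows how much capacity is gained. It also settles the cases that neither part of Theorem 1 addresses. We use the convention $1/\infty=0$.

**Proposition 1** *Suppose that $\gamma^*>0$, and let $g_i=\gamma^*(\mathcal K\setminus\mathcal K_i)$. If $\lambda_i$ is replaced by $\theta\lambda_i$, where $0<\theta<1$, then the new capacity $\tilde\gamma^*$ satisfies*
$$\frac1{g_i}\ \le\ \frac1{\tilde\gamma^*}\ \le\ \frac{\theta}{\gamma^*}+\frac{1-\theta}{g_i}. \tag{5}$$
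*In particular, $\tilde\gamma^*>\gamma^*$ if and only if $\mathcal K_i$ intersects every bottleneck set.*

The right-hand inequality in (5) cannot be improved in general. For a single server that can serve every class, $1/\gamma^*(\Gamma)=\sum_{k\in\Gamma}d_k/\mu_{1,k}$, and equality holds for every $\theta$.

## 6 Concluding Remarks

We have derived the sensitivity theorems of [2] directly from the allocation LP. Two points summarize the argument.

1. When the entire network is the unique bottleneck, slack at one class can be spread to all classes in a single step. There is no need to know which servers carry it.
2. A bottleneck set whose own data are unchanged keeps the capacity from rising, however much the rest of the network improves.

The proof of Theorem 1 uses only that the allocations form a compact convex set on which each $s_k$ is linear and nonnegative. The theorem therefore remains true for the value of the optimization problem when further closed convex constraints are added to (1), provided that some allocation remains feasible. Like Theorems 1 and 2 of [2], our results concern capacity only, and they do not address waiting times.

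## A Proofs for Section 5

A tilde marks a quantity computed after the change in rates, and $x/0=\infty$ for $x>0$.

### A.1 Proof of Theorem 1

(i) Let $\lambda_i$ be replaced by $\theta\lambda_i$, where $0\le\theta<1$. Put $S=\mathcal K_i$, and let $\delta^*$ be an optimal allocation for the original rates. By (4), applied to $\mathcal K\setminus S$, there are a finite $g>\gamma^*$ and an allocation $\delta'$ with $s_k(\delta')\ge gd_k$ for all $k\notin S$. For $0<t<1$, the average $\delta=(1-t)\delta^*+t\delta'$ satisfies (1), and
$$s_k(\delta)\ge(1-t)\gamma^*d_k,\qquad k\in S, \tag{6}$$
$$s_k(\delta)\ge\big[(1-t)\gamma^*+tg\big]d_k,\qquad k\notin S. \tag{7}$$
The new demands are $\theta d_k$ in $S$ and $d_k$ outside $S$, so
$$\tilde\gamma^*\ge\min\left\{\frac{(1-t)\gamma^*}{\theta},\ (1-t)\gamma^*+tg\right\}. \tag{8}$$
For $t<1-\theta$, both terms exceed $\gamma^*$.

(ii) The change relaxes the constraints (2) and does not affect those indexed by $\Gamma$. Together with (3), this gives
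$$\gamma^*\le\tilde\gamma^*\le\tilde\gamma^*(\Gamma)=\gamma^*(\Gamma)=\gamma^*. \tag{9}$$
◇

### A.2 Proof of Theorem 2

(i) Since $\delta^*_{j,k}>0$, we have $\tilde s_k(\delta^*)>s_k(\delta^*)\ge\gamma^*d_k$. Choose $t\in(0,1)$ so small that $(1-t)\tilde s_k(\delta^*)>\gamma^*d_k$, and construct $g$, $\delta'$, and $\delta$ as in Section A.1 with $S=\{k\}$. Then $\tilde s_k(\delta)\ge(1-t)\tilde s_k(\delta^*)$. The data of the other classes are unchanged, so (7) still applies to them. Hence
$$\tilde\gamma^*\ge\min\left\{\frac{(1-t)\tilde s_k(\delta^*)}{d_k},\ (1-t)\gamma^*+tg\right\}>\gamma^*. \tag{10}$$

(ii) The change again relaxes (2) and does not affect the constraints indexed by $\Gamma$, so (9) holds. ◇

### A.3 Proof of Proposition 1

The constraints outside $\mathcal K_i$ are unchanged, so (3) gives $\tilde\gamma^*\le\tilde\gamma^*(\mathcal K\setminus\mathcal K_i)=g_i$. This is the left-hand inequality in (5).

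The derivation of (8) is valid for every finite $g$ with $\gamma^*\le g\le g_i$, whether or not (4) holds. Take
$$t=\frac{(1-\theta)\gamma^*}{\theta g+(1-\theta)\gamma^*}\in(0,1).$$
Both terms in (8) then equal $g\gamma^*/(\theta g+(1-\theta)\gamma^*)$, so
$$\frac1{\tilde\gamma^*}\le\frac{\theta}{\gamma^*}+\frac{1-\theta}{g}.$$
Setting $g=g_i$, or letting $g\to\infty$ if $g_i=\infty$, proves the right-hand inequality.

It follows from (5) that $\tilde\gamma^*>\gamma^*$ if $g_i>\gamma^*$, and that $\tilde\gamma^*=\gamma^*$ if $g_i=\gamma^*$. By (3), $g_i=\gamma^*$ exactly when some bottleneck set is contained in $\mathcal K\setminus\mathcal K_i$. ◇

### A.4 Tightness of the Constraints

The construction in [2] is also used there to show that nothing is left idle under (4). Averaging gives this as well.

**Corollary 1** *Suppose that (4) holds and that $\delta^*$ is optimal. Then $s_k(\delta^*)=\gamma^*d_k$ for every class $k$. Moreover, each server that can serve at least one class spends all of its time at classes that it can serve.*

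**Proof.** If $s_k(\delta^*)>\gamma^*d_k$, then the argument for (10), applied with no change in the rates, gives $\gamma^*>\gamma^*$. Next, suppose that a server can serve class $k$ but spends some time idle or at classes that it cannot serve. Moving that time to class $k$ gives an optimal allocation with slack at $k$, which we have just ruled out. ◇

This is Corollary 5 of [2], with two adjustments. Servers that can serve no class are excluded from the second assertion. Also, the identity printed there, $\sum_k\delta^*_{j,k}\mu_{j,k}f_{j,k}=1$, is read with $\mu_{j,k}f_{j,k}$ replaced by the indicator that it is positive. As printed, it fails when $M=K=f_{1,1}=1$ and $\mu_{1,1}=2$.

## B Relation to Resource Pooling

When $\gamma^*>0$, the substitution $x=\delta/\gamma$ shows that $1/\gamma^*$ is the least $\rho$ for which some $x\ge0$ satisfies $s_k(x)\ge d_k$ for all $k$ and $\sum_kx_{j,k}\le\rho$ for all $j$. This is the static allocation problem of Harrison and López [5], written with inequalities, and the demand vector $d$ is its right-hand side. Replacing $\lambda_i$ by $\theta\lambda_i$ turns $d$ into $\theta d+(1-\theta)d^0$, where $d^0$ is $d$ with the type $i$ entries set to zero. The right-hand inequality in (5) is therefore an instance of the convexity recalled in Section 1, and Appendix A proves that instance directly.

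The resource pooling literature approaches related questions through the dual LP or the skill graph. Under heavy traffic and pooling assumptions, Atar, Castiel, and Reiman [3, Lemma 2.3] and Xu [9, Lemma 3.2] show that the optimal dual prices are strictly positive, even if the optimal allocation is not unique. For service rates that depend only on the server, Varma and Maguluri [8, Lemma 3] relate a strict Hall-type condition, analogous to (4), to the existence of an allocation with connected support. These results describe how the servers are pooled. Theorems 1 and 2 require only a comparison of optimal values, which is why their proofs can do without that description.
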